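# A short proof for upgrading the min–max spanning tree under non-decreasing cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the upgrading min–max spanning tree problem, edge weights are reduced, within given bounds and a budget, so that the heaviest edge of a spanning tree becomes as light as possible. We give a shorter proof of the complexity theorem of Sepasian and Monabbati for non-decreasing cost functions. Suppose that the cost curves have $s$ intersection points, crossings by a jump included, and that these can be listed in $O(g(s))$ time. Then the optimal value, and an optimal solution if one exists, can be found in $O(g(s)+|E|\log|V|\log(|E|+s))$ time plus one call of a solver for the budget equation of a single tree. The proof uses one search. Their bounds $O(|E|^2)$ for linear costs and $O(|E|\log|E|\log|V|)$ for sum-type Hamming costs both follow as special cases.

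*Keywords:* Upgrading problems; Min–max spanning tree; Median search

## 1. Introduction

The parameters of a network can often be improved at a price. An upgrading problem asks how to spend a limited budget on such improvements so that the optimal value of an underlying network problem becomes as good as possible. Here the underlying problem is to find a min–max spanning tree (MMST), that is, a spanning tree whose heaviest edge is as light as possible.

Camerini [2] showed that an MMST can be found in linear time. Burkard, Klinz and Zhang [3] studied budgeted improvement of bottleneck objectives for general set systems with monotone costs. The closest work to ours is that of Sepasian and Monabbati [1], who proved the three bounds in the abstract. They bracket the optimum by two MMST computations and run a binary search over the edge weights and their lower bounds. They then analyse the edge exchanges of a parametric spanning tree, and run a second binary search over intersection points. Hamming costs are treated separately, with their own greedy bounding procedure.

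We show that one search suffices for all of these cases. The bracketing computations, the exchange analysis, the second search, the assumption that the budget is exhausted and the separate Hamming argument all disappear. The proof also closes two gaps in [1], described in Remark 1.

The ingredients are not new. The reduction to minimum sum spanning trees and the use of intersection points come from [1], and we prove what we need of them. Chandrasekaran [4] exploited the fact that a parametric minimum spanning tree depends only on the order of the edges. Searching critical values by repeated medians is a familiar device of parametric search; see Megiddo [5]. We use two textbook results without proof:

- Kruskal's algorithm [6] scans the edges in non-decreasing order of weight and keeps each edge that closes no cycle. It finds a minimum sum spanning tree in $O(|E|\log|V|)$ time.
- A median of $k$ numbers can be found in $O(k)$ time [7].

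Section 2 treats non-decreasing and linear costs, and Section 3 treats Hamming costs. We first state the model.

Let $G=(V,E)$ be a connected simple graph with $|V|=m\ge2$ and $|E|=n$, following the notation of [1]. Each edge $e$ has a weight $w_e$ and a lower bound $\underline w_e$, where $0\le\underline w_e\le w_e$. Reducing its weight by $x$ costs $f_e(x)$, where $f_e$ is non-decreasing and $f_e(0)=0$. Given a budget $B>0$, we seek a spanning tree $T$ and new weights $\tilde w$ that solve

$$
\min\ \max_{e\in T}\tilde w_e\qquad\text{s.t.}\qquad \sum_{e\in E}f_e(w_e-\tilde w_e)\le B,\qquad \underline w_e\le\tilde w_e\le w_e\quad(e\in E).\tag{1}
$$

We write $\nu^*$ for the optimal value. Since the costs may be discontinuous, it is understood as an infimum. Arithmetic operations, comparisons and evaluations of $f_e$ take constant time.

## 2. Upgrading under non-decreasing cost functions

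Call a real number $\nu$ *affordable* if (1) has a feasible solution of value at most $\nu$. By definition, every number above an affordable one is affordable, and $\nu^*$ is the infimum of the affordable numbers.

The *cost curve* of an edge $e$ is $\varphi_e(\nu)=f_e(w_e-\nu)$, defined on $[\underline w_e,w_e]$. The price of making the weight of $e$ at most $\nu$ is

$$
\lambda_e(\nu)=\begin{cases}0&\text{if }\nu\ge w_e,\\ \varphi_e(\nu)&\text{if }\underline w_e\le\nu<w_e,\\ \infty&\text{if }\nu<\underline w_e.\end{cases}\tag{2}
$$

Put $D_T(\nu)=\sum_{e\in T}\lambda_e(\nu)$, and let $D(\nu)$ be its minimum over all spanning trees $T$. Number the edges once, in non-decreasing order of $w_e$. Let $T_\nu$ be the tree that Kruskal's algorithm finds for the prices $\lambda_e(\nu)$ when ties go to the smaller number. Thus $D(\nu)=D_{T_\nu}(\nu)$.

**Lemma 1.** *A number $\nu$ is affordable if and only if $D(\nu)\le B$. In that case a feasible solution of value at most $\nu$ is obtained by taking $T_\nu$, setting $\tilde w_e=\min\{w_e,\nu\}$ on its edges, and changing nothing else.*

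**Proof.** A feasible solution $(T,\tilde w)$ of value at most $\nu$ pays at least $\lambda_e(\nu)$ for each $e\in T$, so $D(\nu)\le D_T(\nu)\le B$. Conversely, if $D(\nu)\le B$, then no edge of $T_\nu$ has infinite price. The stated weights therefore respect the lower bounds, and they cost exactly $D(\nu)$. $\square$

As in [1], the complexity is expressed in terms of two subroutines.

The first lists the $s$ *intersection points* of the cost curves in $O(g(s))$ time; in particular, $s=O(g(s))$. The property required of this list is the following.

> (∗) For any edges $e$ and $h$, the sign ($-$, $0$ or $+$) of $\varphi_e-\varphi_h$ is constant on every open interval that lies in their common domain and contains no listed point.

For continuous costs, the points where two curves meet satisfy (∗) by the intermediate value theorem. An interval on which two curves coincide need only be represented by its endpoints. For discontinuous costs, a point where a jump changes the sign counts as an intersection. The exchange argument of [1] relies on this too, and Remark 2 shows that it cannot be avoided.

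Call the intersection points and the $2n$ numbers $w_e,\underline w_e$ *critical*. The second subroutine solves the budget equation $D_T(\nu)=B$ for one given tree $T$, on an interval $(a,b)$ that contains no critical number and has $D_T(a)>B$. Precisely,

$$
\operatorname{solve}(T,a,b)=\inf\bigl(\{\nu\in(a,b):D_T(\nu)\le B\}\cup\{b\}\bigr).\tag{3}
$$

For continuous costs this is the least root of the equation in $(a,b)$, or $b$ if there is none. For discontinuous costs it may instead be the point where $D_T$ jumps past $B$.

**Lemma 2.** *If $(a,b)$ contains no critical number, then $T_\nu$ is the same tree for all $\nu\in(a,b)$.*

**Proof.** Each edge stays in one case of (2) throughout $(a,b)$. Edges in the third case are scanned last. Edges in the first case are scanned first, because they have price $0$ and smaller $w_e$ than all other edges. Within the first or the third case all prices tie, and within the second case every comparison has a constant outcome by (∗). Hence Kruskal's algorithm scans the edges in the same order for every $\nu\in(a,b)$. $\square$

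The algorithm is as follows.

1. Set $a=-1$ and $b=\max_e w_e$. Let $K$ be the unsorted list of critical numbers.
2. Delete from $K$ all entries outside $(a,b)$. If $K$ is now empty, go to Step 3. Otherwise let $p$ be a median entry of $K$, set $b=p$ if $D(p)\le B$ and $a=p$ if not, and repeat Step 2.
3. Let $T=T_{(a+b)/2}$ and return $\operatorname{solve}(T,a,b)$.

**Theorem 1.** *Let the cost functions be non-decreasing, and suppose that their $s$ intersection points, in the sense of (∗), can be listed in $O(g(s))$ time. Then the optimal value of (1), and an optimal solution if one exists, can be found in*

$$O\bigl(g(s)+n\log m\,\log(n+s)\bigr)$$

*time plus one call of* solve.

For $s\ge1$ this is the bound $O(g(s)+n\log m(\log s+\log n))$ of [1, Theorem 1].

**Proof.** Initially $b$ is affordable and $a$ is not, and by Lemma 1 Step 2 preserves this. At Step 3 the interval $(a,b)$ contains no critical number, so $D=D_T$ on $(a,b)$ by Lemma 2. By Lemma 1, the affordable numbers in $(a,b)$ are therefore exactly those with $D_T(\nu)\le B$. Since $b$ is affordable and no number $\nu\le a$ is, the infimum in (3) equals $\nu^*$. An optimal solution exists exactly when $\nu^*$ is affordable. By Lemma 1, one more run of Kruskal's algorithm decides this and supplies the solution.

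The list $K$ starts with $s+2n$ entries, and at most half of its entries survive each test. Hence all medians and deletions together take $O(s+n)$ time, and there are $O(\log(n+s))$ runs of Kruskal's algorithm, each taking $O(n\log m)$ time. Adding $O(g(s))$ for the listing gives the bound. $\square$

If every $f_e$ is left-continuous, then every $\lambda_e$, and hence $D$, is right-continuous. Then $D(\nu^*)\le B$, so an optimal solution exists. This covers both linear and Hamming costs.

**Corollary 1.** *If $f_e(x)=c_ex$ with $c_e\ge0$ for every $e$, then (1) can be solved in $O(n^2)$ time.*

**Proof.** Listing the crossing point of each pair of non-parallel cost lines gives (∗) with $s\le n^2$, in $O(n^2)$ time. On $(a,b)$ the function $D_T$ is affine or identically infinite, so solve takes $O(n)$ time. Theorem 1 gives $O(n^2+n\log m\log n)=O(n^2)$. $\square$

**Remark 1.** The proof avoids two difficulties in [1].

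First, [1] sorts the intersection points, and the $O(s\log s)$ time for this is missing from the analysis. For linear costs it would add $O(n^2\log n)$. Step 2 does not sort them.

Second, [1] reads the optimum off the equation $D(\nu)=B$, which can have no root even for linear costs. Take a triangle with $B=2$ and with $(\underline w_e,w_e,c_e)$ equal to $(0,0,1)$, $(2,3,1)$ and $(0,3,3)$. Then $D(2)=1$, while $D(\nu)>3$ for $\nu<2$. So $\nu^*=2$, and $D$ never equals $B$. The endpoint $b$ in (3) covers this situation.

**Remark 2.** Theorem 1 would be false if only points of equality counted as intersections. Take a cycle with edges $1,\dots,n$, and let $\underline w_e=0$, $w_e=1$ and $B=n^2$. For thresholds $t_e\in(0,1)$, let $\varphi_e$ equal $B+e$ on $[0,t_e)$ and $e$ on $[t_e,1)$. Two curves are equal only at $\nu=1$, and $\nu^*$ is the second largest threshold, counted with multiplicity.

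Suppose a deterministic algorithm sees the costs only through the points of equality, evaluations, and fewer than $n$ calls of solve. Run it with all $t_e=1/2$. Some tree $E\setminus\{h\}$ is never passed to solve. Now lower every threshold except $t_h$ by an amount $\delta>0$ so small that no evaluation is affected. Every tree passed to solve contains $h$, so those answers are also unchanged. But $\nu^*$ has dropped by $\delta$, so the algorithm errs on one of the two instances.

## 3. Upgrading under the sum-type Hamming cost function

Now let $f_e(x)=c_e>0$ for all $x>0$, so that any change to an edge incurs a fixed charge. The second theorem of [1] needs no new algorithm.

**Theorem 2.** *Under sum-type Hamming costs, (1) can be solved in $O(n\log m\log n)$ time.*

**Proof.** Every cost curve is constant on the interior of its domain, so the empty list satisfies (∗). At Step 3 each $\lambda_e$ is constant on $[a,b)$. Hence $D_T(\nu)=D_T(a)>B$ on that interval, and solve simply returns $b$. Apply Theorem 1 with $s=0$. $\square$

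## 4. Conclusion

The three complexity bounds of [1] follow from one halving search and two facts. One run of Kruskal's algorithm decides whether a value is affordable, and its output does not change between consecutive critical numbers. We have not tried to improve these bounds, and we do not claim that they are the best possible.

## References

[1] A.R. Sepasian, E. Monabbati, Upgrading min–max spanning tree problem under various cost functions, Theoret. Comput. Sci. 704 (2017) 87–91.

[2] P.M. Camerini, The min-max spanning tree problem and some extensions, Inform. Process. Lett. 7 (1) (1978) 10–14.

[3] R.E. Burkard, B. Klinz, J. Zhang, Bottleneck capacity expansion problems with general budget constraints, RAIRO Oper. Res. 35 (1) (2001) 1–20.

[4] R. Chandrasekaran, Minimal ratio spanning trees, Networks 7 (4) (1977) 335–342.

[5] N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, J. ACM 30 (4) (1983) 852–865.

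[6] J.B. Kruskal, On the shortest spanning subtree of a graph and the traveling salesman problem, Proc. Amer. Math. Soc. 7 (1) (1956) 48–50.

[7] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest, R.E. Tarjan, Time bounds for selection, J. Comput. System Sci. 7 (4) (1973) 448–461.
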